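# A memory threshold for damped techniques in preconditioned nonlinear conjugate gradient and L-BFGS methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Baali, Caliciotti, Fasano and Roma brought Powell's damping into Nonlinear Conjugate Gradient (NCG) methods through the vector $\widehat y_k=\varphi_ky_k-(1-\varphi_k)\alpha_kg_k$. We ask how many pairs damped in this way a preconditioner can safely store. We study the scaled L-BFGS preconditioner, with memory $m$ and damping parameter $\sigma$, in any NCG method using Powell's restart test. This includes the damped L-BFGS method. For strongly convex functions with Lipschitz gradient, and strong Wolfe steps with constants $c_1,c_2$, we prove convergence if $(m+1)(1-\sigma)\le1$. If instead $m(1-\sigma)\ge1$, $m\ge3$, $c_1\le1/2$ and $c_2\ge\min\{1-\sigma,1/2\}$, we construct a function of this class and admissible steps for which the iterates converge to a nonstationary point. Thus, for $\sigma=0.8$, $c_1=10^{-4}$ and $c_2=0.9$, convergence on this class is guaranteed if and only if $m\le4$. Without damping it is guaranteed for every $m$. The counterexample is not claimed to be twice differentiable, but it rules out uniform iteration bounds for infinitely differentiable functions as well.

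**Keywords** Unconstrained optimization, Nonlinear Conjugate Gradient methods, limited memory preconditioners, damped techniques, global convergence.

## 1 Introduction

We are concerned with limited memory methods for the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is strongly convex and has a Lipschitz continuous gradient. On such problems the L-BFGS method with a Wolfe linesearch converges for every memory size $m$, by the analysis of Liu and Nocedal [9].

Damping was devised by Powell [13] as a safeguard. When the curvature observed along a step is less than $1-\sigma$ times the curvature of the model, the gradient difference is moved towards the value predicted by the model. Al-Baali [1] showed that suitable damping rules preserve the convergence of full memory quasi-Newton methods on convex functions. Al-Baali, Caliciotti, Fasano and Roma [2] then proposed two damped vectors for building limited memory preconditioners for NCG methods. Their convergence result concerns the first vector and assumes uniform bounds on the preconditioners. They left open the analysis of the second vector, which is Powell's vector written without matrices.

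The second vector has a feature that seems to have gone unnoticed. After a long step it is almost a copy of the current model along that step, discounted by $1-\sigma$. A limited memory matrix is rebuilt from $m$ such copies, and its scaling factor is one more. The model may therefore amplify itself independently of $f$. This suggests our question: *is there a limit to the number of damped pairs that can safely be stored?*

We show that there is, for the L-BFGS preconditioner in NCG methods with Powell's restart test. The formula for the scalar $\beta_k$ is arbitrary, and $\beta_k\equiv0$ gives the damped L-BFGS method. Two cases occur.

- *Short memory.* If $(m+1)(1-\sigma)\le1$, every run converges (Proposition 1).
- *Long memory.* If $m(1-\sigma)\ge1$ and $m\ge3$, a run in $m+1$ variables, started from the identity matrix, can converge to a nonstationary point (Proposition 2). Its steps satisfy the strong Wolfe conditions for given constants $c_1\le1/2$ and $c_2\ge\min\{1-\sigma,1/2\}$.

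For such constants, the largest safe memory is exactly $4$ when $\sigma=0.8$, and exactly $9$ when $\sigma=0.9$.

The closest earlier work is by Al-Baali, Grandinetti and Pisacane [3], who give a convergence result for damped L-BFGS methods on twice continuously differentiable, uniformly convex functions. Our statements concern the rule of [2] with constant $\sigma$, and we make no claim about the other rules or the hypotheses of [3]. Known failures of L-BFGS use nonconvex [6, 7] or nonsmooth [4] functions, and a failure of the DFP method on uniformly convex functions was recently obtained in [8]. We know of no earlier example in which damping alone destroys convergence on a strongly convex function with Lipschitz gradient. The plan of prescribing a run first and fitting a function afterwards comes from Powell [14] and Dai [6]. For the fitting we use the interpolation theorem of Taylor, Hendrickx and Glineur [15].

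Section 2 describes the method. Sections 3 and 4 treat short and long memory, respectively. Section 5 draws the consequences for the choice of parameters, and Section 6 lists what remains open. Two technical lemmas are proved in the Appendix.

Throughout, $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, and $p_k$ is the search direction. We set

$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad h_k=-g_k^\top p_k,\qquad\varepsilon=1-\sigma.\tag{1.2}$$

Norms are Euclidean, and $\preceq$ is the usual order on symmetric matrices. The letter $K$ denotes positive constants which may change from line to line.

## 2 Preliminaries

This section specifies the algorithm, the damped vector and the preconditioner. We fix an integer $m\ge1$, a number $\sigma\in(0,1)$, and constants $0<c_1<c_2<1$.

### 2.1 The damped preconditioned NCG algorithm

**Algorithm D-PNCG**

*Step 1:* Choose $x_1$. Set $M_1=I$, $p_1=-g_1$ and $k=1$.

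*Step 2:* If $g_k=0$, stop. Otherwise take any $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kp_k$ satisfies

$$f_{k+1}\le f_k-c_1\alpha_kh_k,\qquad|g_{k+1}^\top p_k|\le c_2h_k.\tag{2.3}$$

*Step 3:* Compute $\widehat y_k$ and $M_{k+1}$ as in Sections 2.2 and 2.3.

*Step 4:* Compute $\beta_k$ by any rule and set $p_{k+1}=-M_{k+1}g_{k+1}+\beta_kp_k$. Replace $\beta_k$ by $0$ if $p_{k+1}$ is not a descent direction, or if Powell's restart test [12]

$$|g_{k+1}^\top g_k|\ge0.2\,\|g_{k+1}\|^2\tag{2.4}$$

holds. Increase $k$ by one and return to Step 2.

A restart does not erase the stored pairs.

### 2.2 The damped vector

In our notation, formulae (3.19)–(3.20) of [2] read

$$\widehat y_k=\varphi_ky_k-(1-\varphi_k)\alpha_kg_k,\qquad
\varphi_k=\begin{cases}\dfrac{\sigma\alpha_k^2h_k}{\alpha_k^2h_k-s_k^\top y_k}&\text{if }s_k^\top y_k<\varepsilon\alpha_k^2h_k,\\[2mm]1&\text{otherwise.}\end{cases}\tag{2.5}$$

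Hence $s_k^\top\widehat y_k=\max\{s_k^\top y_k,\varepsilon\alpha_k^2h_k\}$. Since $s_k^\top y_k>0$, we have $\sigma\le\varphi_k\le1$. When $p_k=-M_kg_k$, rule (2.5) is exactly Powell's rule.

Put $t_k=-g_{k+1}^\top p_k/h_k$, so that $s_k^\top y_k=(1-t_k)\alpha_kh_k$. Damping is active if and only if $\varepsilon\alpha_k>1-t_k$. In that case $1-\varphi_k=\varepsilon-\varphi_k(1-t_k)/\alpha_k$, which gives

$$\widehat y_k=-\varepsilon\alpha_kz_k,\qquad z_k=g_k-\frac{\sigma\,(g_{k+1}-t_kg_k)}{\varepsilon\,(\alpha_k-1+t_k)},\qquad z_k^\top p_k=-h_k.\tag{2.6}$$

### 2.3 The preconditioner

Consider a list of pairs $(s,y)$ with $s^\top y>0$, ordered from oldest to newest and arranged as the columns of $S$ and $Y$. Let $R$ be the upper triangular part of $S^\top Y$, including the diagonal. Given $D\succ0$, set $\gamma=s^\top y/y^\top Dy$ for the newest pair. By [5, Theorem 2.2], the successive inverse BFGS updates of $\gamma D$ with these pairs yield

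$$M=\gamma\,(I-SR^{-\top}Y^\top)D(I-YR^{-1}S^\top)+SR^{-\top}\operatorname{diag}(R)R^{-1}S^\top.\tag{2.7}$$

The preconditioner $M_k$ is the standard scaled L-BFGS matrix [9, 10]. It is given by (2.7) with $D=I$ and the pairs $(s_j,\widehat y_j)$, $j\in J_k=\{\max(1,k-m),\dots,k-1\}$.

The matrix (2.7) is unchanged if $D$, or any one pair, is rescaled. In terms of the inverse matrices, each update $B\mapsto B^+$ satisfies

$$B^+s=y,\qquad 0\prec B^+\preceq B+\frac{yy^\top}{s^\top y}.\tag{2.8}$$

## 3 Convergence properties for short memory

We make no assumption on the preconditioners, and only the following one on the objective.

**Assumption 1** The function $f\in C^1(\mathbb R^n)$ is strongly convex with modulus $\mu>0$, and $\nabla f$ is Lipschitz continuous with constant $L$.

Let $f^*$ be the minimum of $f$. Assumption 1 gives $s_k^\top y_k\ge\mu\|s_k\|^2$ and $\|y_k\|^2\le Ls_k^\top y_k$. Let $\psi_k$ be the angle between $p_k$ and $-g_k$, and define

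$$u_k=\frac{\widehat y_k}{(s_k^\top\widehat y_k)^{1/2}},\qquad v_k=\frac{s_k}{(s_k^\top\widehat y_k)^{1/2}},\qquad\lambda_k=\|u_k\|^2,\qquad\Lambda_k=\max_{j\in J_k}\lambda_j.$$

Then $u_k^\top v_k=1$ and $\|v_k\|^2\le1/\mu$, so that $\lambda_k\ge\mu$.

**Lemma 1** *Let Assumption 1 hold, let $k\ge2$, and suppose that $p_j=-M_jg_j$ for all $j\in J_k\cup\{k\}$. Then*

$$\lambda_k\le L+(m+1)\varepsilon\Lambda_k,\tag{3.9}$$

$$\cos^2\psi_k\ge c\,\lambda_{k-1}/\Lambda_k^2,\tag{3.10}$$

*where $c>0$ depends only on $m,\mu,L$.*

*Proof:* Let $B_j=M_j^{-1}$. For $j\in J_k\cup\{k\}$ and any vector $v$, the convexity of $(a,b)\mapsto a^2/b$ on $b>0$ and the Cauchy–Schwarz inequality give

$$(u_j^\top v)^2\le\varphi_j\frac{(y_j^\top v)^2}{s_j^\top y_j}+(1-\varphi_j)\frac{(g_j^\top v)^2}{g_j^\top M_jg_j}\le L\|v\|^2+\varepsilon\,v^\top B_jv.\tag{3.11}$$

By (2.8), $B_k\preceq\lambda_{k-1}I+\sum_{j\in J_k}u_ju_j^\top$. Hence $\|B_k\|\le(m+1)\Lambda_k$, and (3.9) follows from (3.11).

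Now let $i<j$ belong to $J_k$. Then $i\in J_j$, and (2.8) gives $v_i^\top B_jv_i\le1+\sum_{i<l<j}(u_l^\top v_i)^2$. Using (3.11) and induction on $j-i$, we get

$$(u_j^\top v_i)^2\le2^{j-i-1}(1+L/\mu).$$

Write (2.7) with the pairs $(v_j,u_j)$. Then $R$ is triangular with unit diagonal and bounded entries, so $\|R^{-1}\|\le K$, with $K$ depending only on $m,\mu,L$. Since $\Lambda_k\ge\lambda_{k-1}\ge\mu$,

$$\|M_k\|\le\lambda_{k-1}^{-1}\bigl(1+K\Lambda_k^{1/2}\bigr)^2+K\le K\Lambda_k/\lambda_{k-1}.$$

Finally, $\cos^2\psi_k\ge1/(\|B_k\|\|M_k\|)$, which proves (3.10). □

**Proposition 1** *Let Assumption 1 hold and let $(m+1)(1-\sigma)\le1$. Then every run of D-PNCG stops at the minimizer or converges to it. If moreover $(m+1)(1-\sigma)<1$ and $\beta_k\equiv0$, then $f_k-f^*$ decreases Q-linearly, with a factor depending only on $m,\sigma,\mu,L,c_1,c_2$.*

*Proof:* Conditions (2.3) imply $f_k-f_{k+1}\ge c_1(1-c_2)L^{-1}\|g_k\|^2\cos^2\psi_k$ (see [11, Section 3.2]). Since $\|g_k\|^2\ge2\mu(f_k-f^*)$,

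$$f_{k+1}-f^*\le\bigl(1-2c_1(1-c_2)(\mu/L)\cos^2\psi_k\bigr)(f_k-f^*).\tag{3.12}$$

Suppose that an infinite run does not converge to the minimizer. Then $\sum\cos^2\psi_k<\infty$.

Strong convexity and $f_{k+1}\le f_k$ give $\|s_k\|\le(2/\mu)\|g_k\|\cos\psi_k$. Hence $\|y_k\|/\|g_k\|\to0$. For all large $k$, therefore, test (2.4) holds and Lemma 1 applies.

For such $k$, suppose that $\Lambda_{k+1}>\Lambda_k$. Then $\Lambda_{k+1}=\lambda_k\le\Lambda_k+L$ by (3.9), and $\cos^2\psi_{k+1}\ge c/\Lambda_{k+1}$ by (3.10). It follows that

$$\Lambda_k\ge\Lambda_{k+1}\bigl(1-(L/c)\cos^2\psi_{k+1}\bigr).$$

This inequality is also true when $\Lambda_{k+1}\le\Lambda_k$. As $\sum\cos^2\psi_k<\infty$, the sequence $\{\Lambda_k\}$ is bounded. But then (3.10) bounds $\cos^2\psi_k$ away from zero, a contradiction.

In the last statement Lemma 1 applies for every $k\ge2$, and $\lambda_1\le L+1$ by (3.11). Thus (3.9) gives $\Lambda_k\le(L+1)/(1-(m+1)\varepsilon)$. The rate follows from (3.10) and (3.12). □

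## 4 Loss of convergence for long memory

We now show that the amplification allowed by (3.9) does occur, and that it can halt the method.

**Proposition 2** *Let $m\ge3$, $m(1-\sigma)\ge1$, $c_1\le1/2$, $c_2\ge\min\{1-\sigma,1/2\}$ and $n\ge m+1$. There are a function $f$ satisfying Assumption 1, a point $x_1$ and steplengths satisfying (2.3), such that D-PNCG converges to a point where $\nabla f\ne0$. Test (2.4) holds at every iteration, so the run is the same for every rule for $\beta_k$.*

The proof has four parts. We find a self-similar regime of the recurrences, show that it is compatible with strong convexity, reach it from an empty memory, and interpolate. Along the way we prescribe the vectors $g_k$ and the steplengths, and we always take $p_k=-M_kg_k$.

### 4.1 Normalized pairs

It suffices to treat $n=m+1$, since further variables can enter through a sum of squares and start at zero. We denote the coordinate vectors by $e_0,\dots,e_m$ and write $x=(x^0,\tilde x)$ with $\tilde x\in\mathbb R^m$.

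We may use any fixed $D\succ0$ in (2.7), provided that $M=D$ for the empty memory and that the products in (2.4) are $g_{k+1}^\top Dg_k$ and $g_{k+1}^\top Dg_{k+1}$. Indeed, this is D-PNCG applied to $x\mapsto f(D^{1/2}x)$.

A *memory at time $k$* consists of triples $(q_j,z_j,h_j)$, $k-m\le j<k$, with $h_j>0$ and $z_j^\top q_j=-1$. It represents the pairs $(-h_jq_j,\varepsilon z_j)$. By (2.6), a damped step appends the triple $(q_k,z_k,h_k)$ with $q_k=p_k/h_k$. An *ideal step* is the limit $\alpha_k=\infty$, in which $z_k=g_k$ and the appended pair is $(M_kg_k,\varepsilon g_k)$.

For a memory and a vector $g$, define $\xi_1,\dots,\xi_m$ and $w$ by

$$g^\top q_{k-d}=\sum_{i=1}^d\xi_i\,z_{k-i}^\top q_{k-d}\quad(1\le d\le m),\qquad w=g-\sum_{d=1}^m\xi_dz_{k-d}.\tag{4.13}$$

Then $\gamma=h_{k-1}/(\varepsilon z_{k-1}^\top Dz_{k-1})$, and (2.7) becomes

$$g^\top M_kg=\gamma\,w^\top Dw+\frac1\varepsilon\sum_{d=1}^m\xi_d^2h_{k-d},\qquad M_kg=\gamma Dw-\sum_{d=1}^mb_dq_{k-d},\tag{4.14}$$

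where the $b_d$ solve the triangular system

$$-\sum_{i=d}^mb_i\,z_{k-d}^\top q_{k-i}=\frac{\xi_dh_{k-d}}\varepsilon-\gamma\,z_{k-d}^\top Dw\quad(1\le d\le m).\tag{4.15}$$

If $z_{k-1}^0\ne0$, these formulae remain smooth at the singular matrix $D_*=e_0e_0^\top$. We call a memory *regular* if

$$E_k=[e_0,q_{k-m},\dots,q_{k-1}]$$

is nonsingular.

### 4.2 A self-similar regime

We need constants $\rho,\theta,a_0,\dots,a_m$ such that, with

$$T_0=1,\qquad T_d=\sum_{i=1}^da_iT_{d-i},\qquad\chi_0=1+\rho^mT_m,\qquad\chi_d=\chi_0-\rho^mT_{m-d}\tag{4.16}$$

for $1\le d\le m$, we have

$$\sum_{d=0}^ma_d=1,\qquad a_0=\varepsilon\theta^{-1}\chi_0,\qquad a_d=\varepsilon\theta^{-d}\chi_d\quad(1\le d\le m).\tag{4.17}$$

Put $\tau=\chi_0/(1+\rho^m)$ and $V_d=\rho^d(T_d-\tau)$ for $0\le d\le m$. Since $V_m=-V_0$, we can extend $V$ to all integers by $V_{d+m}=-V_d$. Let

$$W_d=\frac1{1+\rho^{-m}}\sum_{l=0}^{m-1}\rho^{-l}V_{d-l}.\tag{4.18}$$

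For $\rho>1$ this equals $\sum_{l\ge0}\rho^{-l}V_{d-l}$. By Lemma 5 in the Appendix, we can fix a solution with all $a_d>0$ and

$$1<\rho^2<\theta,\qquad0<T_1<\min\{\varepsilon,\tfrac12\},\qquad\tau>\tfrac12,\qquad W_0>0,\qquad W_d\le W_0\ \text{ for all }d.\tag{4.19}$$

This is the only place where $m\varepsilon\ge1$ is used.

Given a regular memory at time $0$ and a number $\ell>0$, we prescribe for $k\ge0$

$$E_k^\top g_k=\bar g:=(1,-T_m,\dots,-T_1)^\top,\qquad s_k=\ell\rho^{-2k}q_k.\tag{4.20}$$

Thus $g_k^0=1$, $g_k^\top q_{k-d}=-T_d$, $t_k=T_1$ and $\alpha_k=\ell\rho^{-2k}/h_k$. The memory is updated by (2.6). There is no circularity, because $E_{k+1}$, and hence $g_{k+1}$, is known before $z_k$ is needed.

The *state* $\Xi_k=(Z_k,r_k,D_k,\omega_k)$ is defined by

$$Z_k=E_k^\top[z_{k-m},\dots,z_{k-1}],\qquad r_k=\frac{(h_{k-m},\dots,h_{k-2})}{h_{k-1}},\qquad\omega_k=\frac{\rho^{2k}h_{k-1}}\ell,$$

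with $D_k$ equal to $E_k^{-1}DE_k^{-\top}$ divided by its $(0,0)$ entry. States lie in the affine space determined by this normalization and by $z_j^\top q_j=-1$. We also put

$$C_k=E_k^{-1}E_{k+1}=[e_0,e_2,\dots,e_m,E_k^{-1}q_k].$$

Formulae (4.13)–(4.15) keep their form under the change of basis $q\mapsto E_k^{-1}q$, $g\mapsto E_k^\top g$, $z\mapsto E_k^\top z$, $D\mapsto D_k$. Hence $C_k$, $h_k/h_{k-1}$ and $1/\alpha_k=\omega_kh_k/h_{k-1}$ are rational functions of $\Xi_k$. Since $E_{k+1}^\top g_k=C_k^\top\bar g$ and $E_{k+1}^\top g_{k+1}=\bar g$, we obtain $\Xi_{k+1}=\Phi(\Xi_k)$ for a rational map $\Phi$ independent of $k$ and $\ell$. The value $\omega_k=0$ corresponds to ideal steps.

**Lemma 2** *The map $\Phi$ has a fixed point $\Xi_*=(Z_*,r_*,D_*,0)$, near which it is smooth. At this point $C_k$ equals*

$$C_*=[e_0,e_2,\dots,e_m,-\chi_0e_0-\rho^me_1].$$

*There are $K$ and $\delta\in(0,1)$ such that, for all $\Xi_0$ near $\Xi_*$,*

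$$\|\Xi_k-\Xi_*\|\le K\delta^k\|\Xi_0-\Xi_*\|.\tag{4.21}$$

*Proof:* Let $\mathcal N$ be the set of states with $D_k=D_*$ and $\omega_k=0$. It is invariant because $C_ke_0=e_0$.

After $m$ steps in $\mathcal N$, the stored vectors are $z_j=g_j$. Thus $z_j^0=1$, and $z_j^\top q_i=-T_{j-i}$ for stored indices $i\le j$. Comparing (4.13) with (4.16), we find $\xi_d=a_d$, $w^0=a_0$ and $\gamma=h_{k-1}/\varepsilon$. So (4.14)–(4.15) give

$$\varepsilon h_k=a_0^2h_{k-1}+\sum_{d=1}^ma_d^2h_{k-d},\tag{4.22}$$

$$h_kq_k=-\frac{a_0h_{k-1}}\varepsilon e_0+\sum_{d=1}^mb_dq_{k-d},\qquad\varepsilon\sum_{i=d}^mT_{i-d}b_i=a_dh_{k-d}-a_0h_{k-1}.\tag{4.23}$$

We have $\sum_{d=0}^ma_d\chi_d=\chi_0-\rho^mT_m=1$. By (4.17), this means that $h_k=\theta^{-k}$ solves (4.22). For this solution the system in (4.23) reads

$$\sum_{i\ge d}T_{i-d}b_i=(\chi_d-\chi_0)h_k=-\rho^mT_{m-d}h_k.$$

Hence $b_m=-\rho^mh_k$, the other $b_d$ vanish, and

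$$q_k=-\chi_0e_0-\rho^mq_{k-m}.\tag{4.24}$$

Conversely, start from $E_0=I$ and define $q_k$ for all integers $k$ by (4.24). Take $h_k=\theta^{-k}$ and $z_k=g_k=E_k^{-\top}\bar g$. Then $z_k^\top q_k=-\chi_0+\rho^mT_m=-1$, and the computation above shows that this is an orbit. Its state is constant, and we call it $\Xi_*$.

It remains to prove that $\Phi'(\Xi_*)$ has spectral radius less than one. This derivative is block triangular, with one block tangent to $\mathcal N$ and one block for $(D_k,\omega_k)$.

The coefficients in (4.22) are positive. By the Perron–Frobenius theorem, $1/\theta$ is a simple and strictly dominant characteristic root. So $r_k\to r_*$ geometrically on $\mathcal N$, with a constant proportional to $\|\Xi_0-\Xi_*\|$. For $k\ge m$, (4.23) makes $C_k$ a smooth function of $r_k$, and the columns of $Z_k$ are $(C_{k-d}\cdots C_{k-1})^\top\bar g$. Thus (4.21) holds on $\mathcal N$, and the first block has spectral radius less than one.

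The relation $\omega_{k+1}=\rho^2(h_k/h_{k-1})\omega_k$ contributes the eigenvalue $\rho^2/\theta<1$. Next, $C_k^{-1}D_*C_k^{-\top}=D_*$ for every state. The linearized update of $D_k$ is therefore $X\mapsto C_*^{-1}XC_*^{-\top}$, acting on symmetric matrices modulo $D_*$. The eigenvalues of $C_*$ are $1$, with eigenvector $e_0$, and the $m$-th roots of $-\rho^m$. Hence the remaining eigenvalues have modulus at most $1/\rho$. □

### 4.3 Compatibility with strong convexity

For data $(x_i,g_i,f_i)$, consider the inequality

$$G(i,j):=f_i-f_j-g_j^\top(x_i-x_j)\ge c\bigl(\|x_i-x_j\|^2+\|g_i-g_j\|^2\bigr).\tag{4.25}$$

If it holds for some $c>0$ and all $i,j$, then by Lemma 6 in the Appendix the data come from a function satisfying Assumption 1.

**Lemma 3** *There is an open neighbourhood $\mathcal U$ of $\Xi_*$ with the following property. Let $D\succ0$, $\ell>0$ and a regular memory have state $\Xi_0\in\mathcal U$, and let $x_0=0$. Then (4.20) defines an infinite sequence of damped steps, and $\{x_k\}$ converges. There are values $f_k$ and $c>0$ such that (2.3), (2.4) and (4.25) hold for all nonnegative indices. The data $x_k,g_k,f_k$ are bounded in terms of $\ell$, $\|E_0\|$ and $\|E_0^{-1}\|$ only.*

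*Proof:* Here $o(1)$ denotes quantities tending to zero as $\Xi_0\to\Xi_*$, uniformly in all indices.

By Lemma 2 all memories are regular. Also $1/\alpha_k=o(1)$, so damping is active. Test (2.4) holds because

$$\frac{g_{k+1}^\top Dg_k}{g_{k+1}^\top Dg_{k+1}}=\frac{\bar g^\top D_{k+1}C_k^\top\bar g}{\bar g^\top D_{k+1}\bar g}=1+o(1).$$

A change of basis preserves all products $g^\top x$, so we may assume $E_0=I$. Then $E_k=C_0\cdots C_{k-1}$. The powers of $C_*/\rho$ are bounded, and $\sum\|C_k-C_*\|=o(1)$ by (4.21). Therefore

$$\rho^{-k}E_k=(C_*/\rho)^k+o(1).$$

In particular, the lower right $m\times m$ block $Q_k$ of $E_k$ satisfies $\rho^{-k}Q_k=\Omega^k+o(1)$ for a matrix $\Omega$ with $\Omega^m=-I$.

Since $y_k^0=0$, the vector $Q_{k+1}^\top\tilde y_k$ consists of the last $m$ entries of $\bar g-C_k^\top\bar g$. Hence $\rho^{-k}q_k$ and $\rho^ky_k$ are bounded, and they differ by $o(1)$ from their values on the orbit of $\Xi_*$. By summation, the limits $x_\infty$ and $g_\infty$ exist, and the same two statements hold for $\rho^k(x_k-x_\infty)/\ell$ and $\rho^k(g_k-g_\infty)$.

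On the orbit of $\Xi_*$, the vector $\rho^j(g_j-g_\infty)$ changes sign when $j$ increases by $m$. Moreover,

$$-\rho^{j-i}(g_j-g_\infty)^\top q_i=\rho^{j-i}\bigl(T_{j-i}+g_\infty^\top q_i\bigr)\qquad(0\le j-i\le m).$$

Comparing $j=i$ with $j=i+m$ gives $g_\infty^\top q_i=-\tau$. So the left-hand side equals $V_{j-i}$ for all $i,j$.

Now use $x_i-x_\infty=-\ell\sum_{l\ge0}\rho^{-2(i+l)}q_{i+l}$. For nearby orbits we obtain

$$(g_j-g_\infty)^\top(x_i-x_\infty)=\ell\rho^{-i-j}\bigl(W_{j-i}+o(1)\bigr),\qquad g_\infty^\top q_i=-\tau+o(1).\tag{4.26}$$

The second relation uses $g_\infty^\top q_i=-1-(g_i-g_\infty)^\top q_i$.

Define $f_k=g_\infty^\top x_k+\frac12\ell W_0\rho^{-2k}$. For $i\ne j$ and $l=\min\{i,j\}$, relations (4.26) and (4.19) give

$$\begin{aligned}G(i,j)/\ell&=\tfrac12W_0(\rho^{-2i}+\rho^{-2j})-W_{j-i}\rho^{-i-j}+o(1)\rho^{-2l}\\&\ge\bigl[\tfrac12W_0(1-\rho^{-1})^2+o(1)\bigr]\rho^{-2l}.\end{aligned}$$

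Both $\|x_i-x_j\|$ and $\|g_i-g_j\|$ are $O(\rho^{-l})$, so (4.25) follows.

Finally, $f_k-f_{k+1}\ge-g_\infty^\top s_k=(\tau+o(1))\alpha_kh_k$, where $\tau>1/2\ge c_1$. Together with $0<t_k=T_1<c_2$, this proves (2.3). □

### 4.4 Reaching the regime from an empty memory

**Lemma 4** *There are $D\succ0$ and nonzero vectors $\check g_{-N},\dots,\check g_{-1}$ such that ideal steps with these vectors, starting from the empty memory, produce a regular memory whose state, with $\omega_0=0$, lies in $\mathcal U$. Moreover, with $\check g_0=E_0^{-\top}\bar g$, we have $\check g_{k+1}^\top D\check g_k\ne0$ for $-N\le k<0$.*

*Proof:* *First stage.* For an integer $\nu\ge1$, let $D=\varepsilon^\nu\operatorname{diag}(1,\varepsilon^\nu,\dots,\varepsilon^\nu)$. We say that a multiple of $(\varepsilon^{-l}De_i,e_i)$ is a pair of *level* $l$ along $e_i$.

If all stored pairs have this form, then $Me_i=\varepsilon^{-l}De_i$, where $l$ is the level of the newest pair along $e_i$. If there is no such pair, $l$ is the level of the newest pair of all, or $0$ for the empty memory. An ideal step with $e_i$ appends a pair of level $l+1$.

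Use the three vectors $e_0,e_1,e_1$, and repeat this round $\nu$ times. Since $m\ge3$, round $j$ produces the levels $j,2j,2j+1$. Next use $e_0,e_1,\dots,e_{m-1}$, which produces the levels $\nu+1,2\nu+2,\dots,2\nu+m$. The stored pairs are now multiples of $(\varepsilon^{-i-1}e_i,e_i)$, $0\le i<m$, and $Me_m=\varepsilon^{-m}e_m$.

Finally use $e_0+e_m$. This discards the pair along $e_0$ and appends

$$\bigl(\varepsilon^{-1}e_0+\varepsilon^{-m}e_m,\ \varepsilon(e_0+e_m)\bigr).$$

The resulting memory is regular and *does not depend on $\nu$*. Its newest vector $z$ has $z^0=1$.

*Second stage.* Continue from this memory with $D_*$ in place of $D$, taking ideal steps with $g_k^0=1$. For a regular memory, (4.13) is an affine bijection between such vectors and $\xi\in\mathbb R^m$. Also $h_k>0$ by (4.14).

The next memory is regular if and only if $b_m\ne0$. By (4.15),

$$b_m=\frac{\xi_mh_{k-m}}\varepsilon-\gamma z_{k-m}^0\Bigl(1-\sum_{d=1}^m\xi_dz_{k-d}^0\Bigr),$$

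which is strictly increasing in $\xi_m$. So regularity is preserved by a dense set of choices of $g_k$. We can therefore keep all memories regular while making $E_k^\top g_k\to\bar g$.

Then $\xi_d\to a_d$, and (4.22)–(4.23) hold with coefficients converging to the ones displayed there. The limiting coefficients in (4.22) are positive. Hence $h_k/h_{k-1}$ is bounded away from zero, and consequently also from above. So $r_k$ stays in a compact subset of the positive orthant.

Let $\Pi$ be the map induced by (4.22) on the ratios $r$. On that compact set $\Pi^l\to r_*$ uniformly as $l\to\infty$, by the Perron–Frobenius theorem. For each fixed $l$, we have $r_{k+l}-\Pi^l(r_k)\to0$. It follows that $r_k\to r_*$, and then that $C_k\to C_*$ and $Z_k\to Z_*$. We stop at a time when the state lies in $\mathcal U$.

*Third stage.* Apply the finitely many vectors of the second stage with the matrix $D$ of the first stage. Since $\varepsilon^{-\nu}D\to D_*$, continuity shows that for large $\nu$ the final memory is regular, its state lies in $\mathcal U$, and $\check g_0^\top D\check g_{-1}\ne0$. Fix such a $\nu$. These conditions are open, so a small perturbation of the vectors makes the other products $\check g_{k+1}^\top D\check g_k$ nonzero too. □

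### 4.5 Proof of Proposition 2

We number the iterations from $-N$. Take $D$ and $\check g_k$ from Lemma 4. Fix $\ell$ so large that the state remains in $\mathcal U$ when $\omega_0=h_{-1}/\ell$. For parameters $\Gamma,A>1$, prescribe

$$g_k=\Gamma^{|k|}\check g_k,\qquad\alpha_k=A^{|k|}\qquad(-N\le k<0).$$

We represent the pair of step $k<0$ by the rescaled triple $(\Gamma^{|k|}q_k,\Gamma^{-|k|}z_k,\Gamma^{-2|k|}h_k)$. This does not alter the matrices (2.7). We form $E_0$ from the rescaled triples and set $g_0=E_0^{-\top}\bar g$.

Fix $\Gamma$ and let $A\to\infty$. By (2.6) and induction on $k$, these $N$ steps are eventually all damped, and the rescaled triples tend to the ideal ones of Lemma 4. For large $A$, Lemma 3 therefore supplies the data for $k\ge0$. These data have a bound independent of $\Gamma$ and $A$.

For $i<0$ and $j>i$ we thus have $\|g_j\|\le K\Gamma^{|i|-1}$, while the limiting direction of $p_i$ does not depend on $\Gamma$. So we can fix $\Gamma$ such that, for all large $A$,

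$$|g_j^\top p_i|\le\min\{c_2,\tfrac14\}\,h_i\qquad(i<0,\ j>i).\tag{4.27}$$

By the last statement of Lemma 4, a large $\Gamma$ also ensures (2.4) for $k<0$.

Going backwards from $k=0$, define $x_k=x_{k+1}-\alpha_kp_k$ and $f_k=f_{k+1}+\frac12\alpha_kh_k$. Then (2.3) holds for $k<0$. For $i<0$, uniformly in $j>i$,

$$x_j-x_i=\alpha_ip_i+O(\alpha_i/A),\qquad f_i-f_j=\tfrac12\alpha_ih_i+O(\alpha_i/A).$$

With (4.27) this gives

$$G(i,j)\ge\alpha_i\bigl(\tfrac14h_i-O(1/A)\bigr),\qquad G(j,i)=\alpha_i\bigl(\tfrac12h_i+O(1/A)\bigr).$$

Each $h_i$ has a positive limit as $A\to\infty$. Fix $A$ so large that all these quantities are at least $1$. The whole data set is bounded, so (4.25) now holds for all indices, with a smaller $c$.

Lemma 6 gives a function $f$ satisfying Assumption 1 and interpolating the data. By construction, the sequence is a run of D-PNCG on $f$ with a restart at every iteration. It converges to $x_\infty$, and $e_0^\top\nabla f(x_\infty)=\lim g_k^0=1$. The change of variables in Section 4.1 restores $D=I$. □

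## 5 Consequences for the choice of parameters

When $1/(1-\sigma)$ is an integer, Propositions 1 and 2 together cover all memory sizes.

**Corollary 1** *Let $1/(1-\sigma)\ge3$ be an integer, $c_1\le1/2$ and $c_2\ge1-\sigma$. Fix any rule for $\beta_k$. Then all runs of D-PNCG, on all functions satisfying Assumption 1 in all dimensions, reach or converge to the minimizer if and only if*

$$m\le\frac\sigma{1-\sigma}.$$

For the two customary values of $\sigma$ we obtain the following.

| $\sigma$ | convergence is guaranteed | failure is possible (with $c_1\le1/2$) |
|---|---|---|
| $0.8$ | $m\le4$ | $m\ge5$, if $c_2\ge0.2$ |
| $0.9$ | $m\le9$ | $m\ge10$, if $c_2\ge0.1$ |

Additional smoothness does not restore a rate like the one in Proposition 1.

**Corollary 2** *Under the hypotheses of Proposition 2, there are $\mu,L,\delta>0$ with the following property. For every $N$ there are $F\in C^\infty(\mathbb R^n)$, with $\mu I\preceq\nabla^2F\preceq LI$, and a run of D-PNCG on $F$ such that $\|g_k\|\ge\delta\|g_1\|$ for all $k\le N$.*

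*Proof:* Take the function $f$ and the run of Proposition 2, along which $\inf_k\|g_k\|>0$. Let $\phi_1,\dots,\phi_N$ be smooth functions with disjoint compact supports, with $\phi_k=1$ near $x_k$. Let $f_\eta$ be a mollification of $f$ with radius $\eta$. It has the same convexity and Lipschitz constants as $f$. Put

$$F(x)=f_\eta(x)+\sum_{k=1}^N\phi_k(x)\bigl[(f-f_\eta)(x_k)+\nabla(f-f_\eta)(x_k)^\top(x-x_k)\bigr].$$

Then $F$ and $f$ have the same values and gradients at $x_1,\dots,x_N$. The Hessian of the sum tends uniformly to zero as $\eta\to0$. So we may take for $\mu$ half the modulus of $f$, and for $L$ twice its Lipschitz constant. □

The failure is specific to the vector (2.5). Consider instead the undamped vector $y_k$, or the first damped vector $\varphi_ky_k+(1-\varphi_k)\eta_ks_k$ of [2] with $1\le\eta_k\le\bar\eta$. In both cases $\|v_k\|^2\le1/\mu$, and the convexity argument in (3.11) gives $\lambda_k\le\max\{L,\bar\eta\}$. By (2.7) and (2.8), $M_k$ and $M_k^{-1}$ are then bounded. The proof of Proposition 1 gives convergence for every $m$.

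Trying the unit steplength first does not exclude the final regime. There $\|p_k\|^2/h_k=h_k\|q_k\|^2=O(1/\alpha_k)\to0$. By the Lipschitz continuity of the gradient, the unit step violates the curvature condition for all large $k$.

## 6 Conclusions and future works

For the L-BFGS preconditioner, the damping parameter in (2.5) and the memory size should be chosen together. The choice $\sigma\ge m/(m+1)$ guarantees convergence of D-PNCG under Assumption 1 at no extra cost. The choice $\sigma\le(m-1)/m$ permits failure, for $m\ge3$ and the Wolfe constants of Proposition 2. These are worst-case statements over all admissible steplengths. We have not tested how often a particular linesearch code meets the phenomenon.

Several questions are not settled here.

- We do not treat the range $1/(m+1)<1-\sigma<1/m$, which contains at most one value of $m$ for each $\sigma$. For $m\le2$ we only have Proposition 1.
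- For twice continuously differentiable functions we obtain arbitrarily long stagnation, but not an infinite failing run.
- Proposition 2 does not cover more accurate linesearches, such as exact ones or the combination $\sigma=0.8$, $c_2=0.1$ used in [2].
- The experiments in [2] use a different limited memory preconditioner, and the algorithm stated there does not include test (2.4). Whether that scheme has a similar threshold is open.

## Appendix

We prove the two technical results used in Section 4.

**Lemma 5** *Let $m\ge3$ and $1/m\le\varepsilon<1$. Then (4.16)–(4.17) have a solution with $\rho>1$ and all $a_d>0$ which satisfies (4.19).*

*Proof:* Fix $\rho\ge1$. For $a$ in the unit simplex of $\mathbb R^{m+1}$, define $T$ and $\chi$ by (4.16), and put $\chi_d^+=\max\{\chi_d,0\}$. The function

$$P(\theta)=\chi_0\theta^{-1}+\sum_{d=1}^m\chi_d^+\theta^{-d}$$

decreases strictly to zero. Let $\theta$ be the least number in $[1,\infty)$ with $P(\theta)\le1/\varepsilon$, and let $\bar\varepsilon=1/P(\theta)$. Then $\bar\varepsilon\ge\varepsilon$, with equality if $\theta>1$. Both numbers are continuous in $(a,\rho)$. By Brouwer's theorem, the map

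$$a\mapsto\bar\varepsilon\,(\chi_0\theta^{-1},\chi_1^+\theta^{-1},\dots,\chi_m^+\theta^{-m})$$

has a fixed point. Along some sequence $\rho\downarrow1$, these fixed points converge to a fixed point for $\rho=1$. In (a)–(e) we study this limit.

*(a) Positivity.* Since $0\le T_d\le1$, we have $0\le\chi_d\le\chi_0$, and hence $a_d\le a_0$. By induction on $d\ge1$,

$$T_d\le a_d+\tfrac12\sum_{1\le i<d}a_i\le\tfrac12\sum_{i=0}^da_i\le\tfrac12.$$

So $\chi_d\ge1/2$ for $d<m$. It follows that $T_d\ge a_1^d>0$ and $\chi_m=T_m>0$. Thus all $a_d$ are positive. Also $T_1=a_1<1/2$ and $\tau=(1+T_m)/2>1/2$.

*(b) Monotonicity.* Let $\Delta_d=T_{d+1}-T_d$ and $\zeta=1-\theta+\theta a_1$. For $1\le i<m$ we have $\theta a_{i+1}-a_i=\bar\varepsilon\theta^{-i}\Delta_{m-1-i}$. Inserting this in (4.16) gives

$$\theta\Delta_d=\zeta T_d+\sum_{i=1}^d\bar\varepsilon\theta^{-i}T_{d-i}\,\Delta_{m-1-i}\qquad(1\le d\le m-1).\tag{A.28}$$

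The equations with $d\le m-2$ involve only $\Delta_1,\dots,\Delta_{m-2}$. Their coefficients $\bar\varepsilon\theta^{-i}T_{d-i}$ are positive. They are at most $a_i$ for $i<d$, and at most $a_0$ for $i=d$. So their sum is less than $1\le\theta$. By the Neumann series, $\Delta_1,\dots,\Delta_{m-2}$ all have the sign of $\zeta$.

*(c) We have $\theta>1$.* Suppose that $\theta=1$. Then $\zeta>0$, so $T_1\le\dots\le T_{m-1}$. Equation (A.28) gives $\Delta_{m-1}\ge\bar\varepsilon\Delta_0>-\bar\varepsilon$. Hence $\chi_d>1-\bar\varepsilon$ for $1\le d<m$.

With $\Sigma=T_1+\dots+T_{m-1}$, the definition of $T_m$ yields

$$T_m\ge\bar\varepsilon T_m+\bar\varepsilon(1-\bar\varepsilon)\Sigma.$$

Since $\bar\varepsilon\le a_0<1$, we get $T_m\ge\bar\varepsilon\Sigma\ge\Sigma/m$. Therefore

$$1/\bar\varepsilon=\sum_{d=0}^m\chi_d=m+(m+1)T_m-\Sigma>m,$$

which contradicts $\bar\varepsilon\ge\varepsilon\ge1/m$. Thus $\theta>1$ and $\bar\varepsilon=\varepsilon$.

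*(d) We have $T_1<\varepsilon$.* Since $T_1=\varepsilon(1+\Delta_{m-1})/\theta$, it suffices to prove $\Delta_{m-1}<0$. If $\zeta\le0$, this follows from (b), (A.28) and $\Delta_0<0$.

If $\zeta>0$ and $\Delta_{m-1}\ge0$, then $T_1\le\dots\le T_m$. Using $a_m=\varepsilon\theta^{-m}T_m\le a_0T_m$, we obtain

$$T_m\le a_m+(1-a_0-a_m)T_m\le(1-a_m)T_m,$$

which is impossible.

*(e) The numbers $W_d$.* By (a), $V_1,\dots,V_m$ are negative. So $V_{1-m},\dots,V_0$ are positive, and $W_0=\frac12\sum_{d=1}^m|V_d|>0$. If $d$ is not a multiple of $2m$, the sum (4.18) contains the same absolute values with at least one negative sign. Hence $W_d<W_0$.

The sequence $W$ has period $2m$, so we have proved finitely many strict inequalities. They persist for $\rho>1$ close to $1$ along the chosen sequence. For such $\rho$ we have $\theta>\rho^2$, $\bar\varepsilon=\varepsilon$ and $\chi_d^+=\chi_d$. The fixed point then solves (4.17) and satisfies (4.19). □

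**Lemma 6** *If countably many data $(x_i,g_i,f_i)$ satisfy (4.25) for some $c>0$, there is a function $f$ satisfying Assumption 1 with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

*Proof:* We use the following case of [15, Theorem 4]. Finitely many data are interpolated by a convex function with $L'$-Lipschitz gradient if and only if $G(i,j)\ge\|g_i-g_j\|^2/(2L')$ for all $i,j$.

We may assume $c\le1$. Put $f_i'=f_i-\frac c2\|x_i\|^2$ and $g_i'=g_i-cx_i$. For these data,

$$G'(i,j)=G(i,j)-\tfrac c2\|x_i-x_j\|^2\ge\tfrac c4\|g_i'-g_j'\|^2.$$

So the first $N$ of them have a convex interpolant with $(2/c)$-Lipschitz gradient, for every $N$. These interpolants share their value and gradient at the first point. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly together with its gradients. Adding $\frac c2\|x\|^2$ to the limit gives $f$. □
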